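\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxruled]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{}{end}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ot}{\widetilde O}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}

\title{Fully Dynamic Spectral Sparsification of Hypergraphs\\ in Time Independent of the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

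\begin{document}
\maketitle

\begin{abstract}
Dynamic algorithms for spectral hypergraph sparsification insert and delete whole hyperedges, so changing a single vertex of a hyperedge of size $r$ costs them $\Omega(r)$ time. We study \emph{incidence updates}, in which one vertex joins or leaves one hyperedge. For $n$-vertex hypergraphs with polynomially bounded weights, we maintain a $(1\pm\varepsilon)$-spectral sparsifier with $\Ot(n\varepsilon^{-2})$ hyperedges against an oblivious adversary in polylogarithmic amortized time per incidence update, independently of $r$ and $\varepsilon$. Against an adaptive adversary, the same data structure returns a fresh sparsifier in $\Ot(n\varepsilon^{-2})$ time. The sparsifier also preserves the clique expansion and every concave cardinality-based cut function. In contrast, under the OMv conjecture, weight changes and incidence updates of directed hypergraphs require $r^{1-o(1)}$ time, which we match. The main idea is to scatter each hyperedge over the buckets of the standard reduction from fully dynamic to decremental algorithms, and to let the buckets decide how its weight is spread over its vertices.
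\end{abstract}

\section{Introduction}

A spectral sparsifier replaces a graph by a small reweighted subgraph with almost the same Laplacian quadratic form. Sparsifiers of nearly linear size always exist and can be found quickly~\cite{ST11,SS11}, which makes them a standard first step in algorithms for cuts, flows, linear systems and clustering.

Relations among more than two objects, such as the members of a group or the customers who bought a product, are better described by \emph{hypergraphs}~\cite{ZHS06}. Spectral sparsification was extended to hypergraphs in~\cite{SY19}. It is now known that nearly linearly many hyperedges suffice, regardless of the rank $r$, that is, of the largest size of a hyperedge~\cite{KKTY21,JLS23,Lee23}.

Two recent works maintain such sparsifiers while the hypergraph changes. Goranci and Momeni~\cite{GM25} obtain size $\Ot(nr^3\varepsilon^{-2})$ and amortized update time $\Ot(r^4\varepsilon^{-2})$. Independently, Khanna, Li and Putterman~\cite{KLP25} obtain size $\Ot(n\varepsilon^{-2})$ and amortized update time $\Ot(r\varepsilon^{-2})$. In both works an update inserts or deletes a hyperedge and the adversary is oblivious. As observed in~\cite{GM25}, a factor of $r$ is then unavoidable, because the hyperedge has to be read.

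Large hyperedges, however, usually change a little at a time: a group gains or loses one member. We call this an \emph{incidence update}. It takes two words to describe, yet the algorithms above handle it by deleting the hyperedge and inserting it again. So the reading argument leaves the basic question open: \emph{Does the cost of maintaining a spectral sparsifier have to depend on the rank at all?}

We show that it does not. Throughout, $\Ot(\cdot)$ hides factors polylogarithmic in $N$, an upper bound on $n$ and on the number of operations.

\begin{theorem}\label{th:main}
Let $c\ge1$ be a constant, and let $H$ be an initially empty $n$-vertex hypergraph of arbitrary rank with weights in $[1,W]$. There is a data structure that processes incidence updates in $\polylog(N)$ amortized time and provides the following.
\begin{enumerate}
\item Against an oblivious adversary, for a given $0<\varepsilon<1$, it explicitly maintains a $(1\pm\varepsilon)$-spectral hypersparsifier of $H$ of size
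\[
\Ot\bigl(n\varepsilon^{-2}\log(2W)\bigr).
\]
\item Against an adaptive adversary, for any $0<\varepsilon<1$, the query \textsc{Sample}$(\varepsilon)$ returns such a hypersparsifier in $\Ot(n\varepsilon^{-2}\log(2W))$ time.
\end{enumerate}
These hypersparsifiers are universal (Definition~\ref{def:universal}). Changing the weight of a hyperedge $e$ from $w$ to $w'$ takes $\Ot(1+|e|\min\{1,|\log(w'/w)|\})$ amortized time. With probability at least $1-N^{-c}$, all guarantees hold throughout the sequence.
\end{theorem}

A hyperedge can be inserted or deleted one vertex at a time. Theorem~\ref{th:main} therefore recovers the bounds of~\cite{KLP25} up to logarithmic factors, which we have not optimized, and it removes the factor $r$ from the cost of changing one vertex. The second item extends to hypergraphs the adaptive sampling guarantee of Bernstein et al.~\cite{BBP22} for graphs, which is useful when later updates depend on earlier sparsifiers (see, e.g.,~\cite{GKP26}). Universality means that the same sample also preserves the clique expansion of~\cite{ZHS06} and all concave cardinality-based cut functions~\cite{VBK22}, so the objective can be chosen after sparsifying.

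A hypersparsifier is stored as a list of hyperedge identifiers with new weights, and it shares its vertex lists with $H$. Copying those lists would take $\Omega(r)$ amortized time: if an otherwise isolated vertex joins and leaves every hyperedge in turn, then every hyperedge has to enter the hypersparsifier. We do not obtain worst-case update time, or explicit maintenance against an adaptive adversary.

A short description alone does not make an update cheap. Our second result shows that two closely related updates remain expensive unless the online matrix-vector (OMv) conjecture~\cite{HKNS15} fails.

\begin{theorem}\label{th:lower}
Let $\delta>0$ and $c\ge1$ be constants. Suppose that an algorithm with polynomial preprocessing time maintains a $(1\pm\frac12)$-spectral hypersparsifier of size $\Ot(n^c)$ against an oblivious adversary, and is correct after each update with probability at least $2/3$. Suppose that it takes $\Ot(r^{1-\delta})$ amortized time either
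\begin{enumerate}
\item per weight change, in a hypergraph with fixed hyperedges and polynomially bounded weights, or
\item per incidence update, in an unweighted directed hypergraph.
\end{enumerate}
Then the OMv conjecture is false.
\end{theorem}

In both cases $\Ot(r)$ time is achievable, by Theorem~\ref{th:main} and Corollary~\ref{cor:directed}.

\subsection{Technical Overview}

We follow the static approach of~\cite{KKTY21,JLS23,Lee23}. Suppose that $H$ is unweighted, and let every hyperedge spread one unit of weight over pairs of its vertices. The resulting graph has at most the energy of $H$. A hyperedge whose vertices are within effective resistance $1/k$ of each other in this graph can be sampled with probability $\Ot(\varepsilon^{-2}/k)$. Our goal, for each $k$, is to spread the weights so that only $\Ot(nk)$ hyperedges fail this test. We call the set of exceptions the \emph{core}.

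Spreading the weight evenly loses a factor polynomial in $r$. A hyperedge has to concentrate on its poorly connected vertices, and which vertices these are depends on all other hyperedges. Static algorithms find them by repeated reweighting. The dynamic algorithms of~\cite{GM25,KLP25} instead peel off hyperedges using spanners, and they handle insertions by a binary counter that splits the hyperedges into decremental buckets. Both steps move whole hyperedges. This seems hard to avoid, since the energy is additive over hyperedges but not over the parts of one hyperedge.

We nevertheless break hyperedges into parts, and use the parts only to bound resistances. Each hyperedge is represented by a hypercube-like \emph{skeleton} on its vertices, which changes in $O(\log n)$ edges per incidence update. The skeleton edges enter a binary counter individually. Its $j$th bucket holds at most $2^js$ edges, where $s=\Ot(nk)$, and
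\begin{center}
\emph{an edge in bucket $j$ receives weight $2^{-j}$.}
\end{center}
Two counting arguments make this rule work.

First, a hyperedge overspends in bucket $j$ only if it has more than $2^j$ edges there. At most $s$ hyperedges can do so, and we put them in the core. Every other hyperedge spends at most one unit per bucket.

Second, with weights $2^{-j}$, an edge has resistance $\Ot(1/k)$ if it lies in an expander of minimum degree $2^jk$. All but $\Ot(2^jnk)$ edges of the bucket can be placed in such expanders. We insert the remaining edges into the counter again, where they start in the small buckets and receive more weight. The factor $2^j$ appears both in their number and in the capacity $2^js$ of the bucket. For a suitable $s$, they thus account for at most half of all insertions.

The counter therefore performs the reweighting itself, and an incidence update never requires reading the hyperedge. Deletions are handled by expander pruning, and pruned edges are also inserted again.

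\subsection{Related Work}

Spreading the weight of a hyperedge unevenly goes back to~\cite{CKN20} for cuts and to~\cite{KKTY21} for energies. Our sampling step is an instance of the chaining method of~\cite{Rud99,JLS23,Lee23,JLLS23}; see~\cite{LZ26} for a recent rank-independent refinement. Hypersparsifiers have also been studied under insertions only~\cite{STY23,CWXZ25}. For directed hypergraphs, Forster, Goranci and Momeni~\cite{FGM25} obtain size $\Ot(n^2\varepsilon^{-2})$ in $\Ot(r^2)$ time per hyperedge update.

For graphs, dynamic spectral sparsification begins with~\cite{ADK16}, which builds on~\cite{KX16}. An explicit $(1\pm\varepsilon)$-sparsifier against an adaptive adversary was recently obtained in~\cite{PYZ26}. The binary counter is due to Bentley and Saxe~\cite{BS80}, and feeding pruned expander edges back into it is the dynamic expander decomposition of~\cite{BBP22}. What we add is the coupling of the bucket index to the edge weight, the degree threshold and the number of edges allowed per hyperedge.

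\section{Preliminaries}

A hypergraph $H=(V,E,w)$ has $n=|V|\ge2$ vertices. Each hyperedge $e\in E$ has an identifier, a vertex set that we also denote by $e$, and a weight $w_e\in[1,W]$. Different hyperedges may have the same vertex set. The \emph{size} of $H$ is $|E|$. Graphs are unweighted and may have parallel edges. Logarithms are to base $2$, and arithmetic on weights takes unit time.

\paragraph{Updates.}
An \emph{incidence update} adds a vertex to a hyperedge, removes a vertex from a hyperedge, or creates or destroys an empty hyperedge. The number $N\ge n$ bounds the total number of updates and queries. An \emph{oblivious} adversary fixes all operations in advance. An \emph{adaptive} adversary sees all past outputs and all past random bits.

\paragraph{Spectral and Universal Hypersparsifiers.}
For $x\in\R^V$ and an integer $q\ge1$, let
\[
f_{e,q}(x)=\max_M\sum_{uv\in M}(x_u-x_v)^2,
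\qquad
Q_H^{q}(x)=\sum_{e\in E}w_e f_{e,q}(x),
\]
where $M$ ranges over the sets of at most $q$ disjoint pairs of vertices of $e$. Note that $\sqrt{f_{e,q}}$ is a seminorm. The usual \emph{energy} of $H$ is $Q_H(x)=Q_H^1(x)=\sum_e w_e\max_{u,v\in e}(x_u-x_v)^2$. The energy of the \emph{clique expansion} is $Q_H^{\rm cl}=\sum_e w_ef_{e,\rm cl}$, where
\[
f_{e,\rm cl}(x)=\frac1{|e|}\sum_{\{u,v\}\subseteq e}(x_u-x_v)^2=\min_{z\in\R}\sum_{v\in e}(x_v-z)^2,
\]
and empty hyperedges contribute zero. The complete graph on $e$ is a union of at most $|e|$ matchings, and $(x_u-x_v)^2\le2(x_u-z)^2+2(x_v-z)^2$. Hence
\begin{equation}\label{eq:clique}
f_{e,\rm cl}\le f_{e,n}\le 2f_{e,\rm cl}.
\end{equation}

\begin{definition}\label{def:universal}
A reweighted sub-hypergraph $\tilde H$ of $H$ is a $(1\pm\varepsilon)$-spectral hypersparsifier if $|Q_{\tilde H}(x)-Q_H(x)|\le\varepsilon Q_H(x)$ for all $x\in\R^V$. It is universal if the same holds for $Q^{\rm cl}$ and for every $Q^q$ with $1\le q\le n$.
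\end{definition}

On the indicator vector of a set $S$, the function $f_{e,q}$ equals $\min\{|e\cap S|,|e\setminus S|,q\}$. Every concave non-decreasing $\psi$ on $\{0,\dots,n\}$ with $\psi(0)=0$ is a non-negative combination of the functions $\min\{\cdot,q\}$. So a universal hypersparsifier preserves $\sum_e w_e\,\psi(\min\{|e\cap S|,|e\setminus S|\})$ within a factor $1\pm\varepsilon$, for all such $\psi$ and all $S$ at once.

\paragraph{Effective Resistance.}
For an edge $a=uv$, we write $y_a(x)=(x_u-x_v)^2$. The Laplacian of a graph $G$ satisfies $x^TL_Gx=\sum_{a\in G}y_a(x)$. The effective resistance $R_G(a)$ is the least $R$ such that $y_a(x)\le R\cdot x^TL_Gx$ for all $x$.

For a positive semidefinite matrix $L$, let $g_L$ be a centered Gaussian vector whose covariance is the pseudoinverse $L^+$. If a linear functional $\ell$ vanishes on $\ker L$, then
\begin{equation}\label{eq:variance}
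\Ex\,\ell(g_L)^2=\max\{\ell(x)^2: x^TLx\le1\}.
\end{equation}

\paragraph{Expanders.}
The volume $\vol(S)$ is the sum of the degrees in $S$. A graph is a \emph{$\phi$-expander} if every cut $(S,\bar S)$ has at least $\phi\min\{\vol(S),\vol(\bar S)\}$ edges.

\begin{fact}\label{fact:cheeger}
If $G$ is a $\phi$-expander whose non-isolated vertices have degree at least $\Delta$, then $R_G(a)\le4/(\phi^2\Delta)$ for every edge $a$ of $G$.
\end{fact}

Indeed, if $z$ is the degree-weighted mean of $x$, then $y_a(x)\le\frac2\Delta\sum_v\deg(v)(x_v-z)^2$. By Cheeger's inequality, the sum is at most $2\phi^{-2}x^TL_Gx$.

\begin{theorem}[\cite{SW19}]\label{th:sw}
Let $G$ be a graph with $\mu\le\poly(N)$ edges.
\begin{enumerate}
\item For every constant $c'$, there are $\phi=1/\polylog(N)$ and an $\Ot(\mu)$-time algorithm that, with probability at least $1-N^{-c'}$, partitions the vertices so that every part induces a $\phi$-expander and at most $\mu/2$ edges join different parts.
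\item If $G$ is a $\phi$-expander undergoing at most $\phi\mu/10$ edge deletions, then a deterministic algorithm maintains a growing set $X$ of pruned vertices with the following properties. After $t$ deletions, $\vol(X)\le8t/\phi$, the current graph induced on the complement of $X$ is a $(\phi/6)$-expander, and the total time is $\Ot(\mu+t\phi^{-2})$.
\end{enumerate}
\end{theorem}

In~\cite{SW19} the failure probability is stated in terms of $\mu$. To obtain $N^{-c'}$, make $O(\log N)$ attempts, and check each by counting the crossing edges and estimating the spectral gap of every part with the power method. By Cheeger's inequality, this changes $\phi$ only polynomially.

\paragraph{Chernoff Bound.}
A sum of independent $0/1$ variables with mean $\lambda$ is at most $2\lambda+O(c'\log N)$ with probability at least $1-N^{-c'}$.

\section{The Algorithm}

We fix the parameters
\[
h=\lceil\log n\rceil,\qquad b=\lceil\log N\rceil,\qquad J=\lceil\log(Nh)\rceil,
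\]
and we let $\beta=\polylog(N)$ be the integer from Lemma~\ref{lem:decremental} below.

We first replace each hyperedge by a sparse graph. The vertices of $e$ are stored in an array, at positions $0,\dots,|e|-1$. The \emph{skeleton} $S_e$ joins two vertices if their positions differ in exactly one bit, and we say that $e$ \emph{owns} these edges. A joining vertex is appended to the array, and a leaving vertex is replaced by the last one. Thus an incidence update inserts and deletes at most $3h$ skeleton edges. At any time there are at most $Nh\le2^J$ skeleton edges in total.

Let $T_{e,q}(x)$ be the sum of the $q$ largest values $y_a(x)$ with $a\in S_e$, or of all of them if there are fewer than $q$. Then
\begin{equation}\label{eq:top}
\sum_{a\in S_e}\lambda_ay_a(x)\le T_{e,q}(x)
\qquad\text{whenever } 0\le\lambda_a\le1 \text{ and } \sum_a\lambda_a\le q.
\end{equation}

\begin{lemma}\label{lem:skeleton}
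For all $e$, $q$ and $x$, we have $T_{e,q}(x)/h\le f_{e,q}(x)\le4h^2\,T_{e,q}(x)$.
\end{lemma}

\begin{proof}
The edges that flip a given bit form a matching. So any $q$ skeleton edges split into $h$ matchings of size at most $q$, which gives the first inequality.

For the second, assume $|e|\ge2$ and identify vertices with their positions. Let $2^d\le|e|<2^{d+1}$, and let $z$ be uniformly random in the cube $C=\{0,\dots,2^d-1\}$. For $u\in e$, let $\pi_u$ be the path from $u$ to $z$ that first clears bit $d$, if it is set, and then corrects bits $0,\dots,d-1$ in this order. It lies in $S_e$ and has at most $h$ edges.

We claim that $\sum_{u\in e}\Pr[a\in\pi_u]\le2$ for every $a\in S_e$. Suppose that $a$ lies in $C$ and flips bit $i$. It can be used by the $2^{i+1}$ starting points in $C$ that agree with it above bit $i$, and each uses it with probability $2^{-(i+1)}$. The starting points outside $C$ enter $C$ at distinct positions, so they add at most $1$. An edge that does not lie in $C$ is used by at most one starting point. This proves the claim.

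Now let $M$ attain $f_{e,q}(x)$, let $U$ be its vertex set, and put $\lambda_a=\sum_{u\in U}\Pr[a\in\pi_u]$. By Cauchy--Schwarz along the paths,
\[
f_{e,q}(x)\le2\sum_{u\in U}\Ex\,(x_u-x_z)^2\le2h\sum_{a\in S_e}\lambda_ay_a(x).
\]
Since $\lambda_a\le2$ and $\sum_a\lambda_a\le2qh$, we can apply \eqref{eq:top} to $\lambda/(2h)$.
\end{proof}

In Section~\ref{sec:static}, we describe a certificate on the skeletons that yields good sampling probabilities. In Section~\ref{sec:dynamic}, we construct and maintain it.

\subsection{Static Hypersparsifiers from Layerings}\label{sec:static}

\begin{definition}[Layering]\label{def:layering}
Let $G$ be a graph on $V$ in which every edge is owned by one hyperedge, and let $k\ge1$. A $k$-layering of $G$ consists of a set $K$ of hyperedges, called the core, and edge-disjoint subgraphs $D_0,\dots,D_J$ of $G$ such that
\begin{enumerate}
\item[(L1)] every hyperedge owns at most $2^j$ edges of $D_j$;
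\item[(L2)] $R_{D_j}(a)\le\beta/(2^jk)$ for every edge $a$ of $D_j$;
\item[(L3)] every edge whose owner is not in $K$ belongs to some $D_j$;
\item[(L4)] $|K|\le2\beta(J+2)^2nk$.
\end{enumerate}
\end{definition}

Each hyperedge has a \emph{nominal weight} $\omega_e$, a power of two with $\omega_e\le w_e\le8\omega_e$. There are $O(\log(2W))$ possible nominal weights. Let $G_\omega$ be the union of the skeletons of the hyperedges of nominal weight $\omega$, keeping parallel edges. Suppose that, for every $\omega$ and every $k\in\{2,4,\dots,2^b\}$, we have a $k$-layering of $G_\omega$ with core $K_{\omega,k}$ and subgraphs $D_{\omega,k,j}$. We define the \emph{score} of $e$ as
\begin{equation}\label{eq:score}
\tau_e=\min\bigl(\{1\}\cup\{1/k: e\notin K_{\omega_e,k}\}\bigr).
\end{equation}

\begin{lemma}\label{lem:sum}
$\sum_{e\in E}\tau_e=\Ot(n\log(2W))$.
\end{lemma}

\begin{proof}
The hyperedges with score $2^{-b}$ contribute at most $N2^{-b}\le1$. If $\tau_e=1/k$ with $1\le k<2^b$, then $e\in K_{\omega_e,2k}$. By (L4), each pair $(\omega,k)$ contributes at most $|K_{\omega,2k}|/k\le4\beta(J+2)^2n$.
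\end{proof}

We analyze sampling by scores using the following proposition. Its proof is standard, and we include it in Appendix~\ref{app:sampling} because we need it for general seminorms.

\begin{proposition}[Adapted from~\cite{JLS23,Lee23,JLLS23}]\label{prop:sampling}
For every constant $c'\ge1$ there is a constant $C$ such that the following holds. Let $F(x)=\sum_e\nu_e(x)^2$ for at most $N$ seminorms $\nu_e$ on $\R^V$, let $0<\varepsilon<1$, and let $p_e\in(0,1]$. Suppose that $L$ is positive semidefinite, that $x^TLx\le F(x)$ for all $x$, and that for every $e$ with $p_e<1$, the seminorm $\nu_e$ vanishes on $\ker L$ and
\[
p_e\ge C\varepsilon^{-2}\log^3N\cdot\Ex\,\nu_e(g_L)^2.
\]
Let $\xi_e$ be independent $0/1$ variables with means $p_e$. Then, with probability at least $1-N^{-c'}$, we have $\bigl|\sum_e(\xi_e/p_e)\nu_e(x)^2-F(x)\bigr|\le\varepsilon F(x)$ for all $x$.
\end{proposition}

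\begin{lemma}\label{lem:static}
For every constant $c'\ge1$ and every $0<\varepsilon<1$, there is $1\le\rho=\Ot(\varepsilon^{-2})$ such that the following holds. Keep each hyperedge independently with probability $p_e=\min\{1,\rho\tau_e\}$, and give it weight $w_e/p_e$. With probability at least $1-N^{-c'}$, the result is a universal $(1\pm\varepsilon)$-spectral hypersparsifier of size $\Ot(n\varepsilon^{-2}\log(2W))$.
\end{lemma}

\begin{proof}
The size follows from Lemma~\ref{lem:sum} and the Chernoff bound. Fix $q\le n$, and put $q_j=\min\{q,2^j\}$ and $A=hb(J+1)$. We apply Proposition~\ref{prop:sampling} to $\nu_e=\sqrt{w_ef_{e,q}}$ and
\[
L=\frac1A\sum_{\omega}\sum_k\sum_{j=0}^J\frac{\omega q_j}{2^j}\,L_{D_{\omega,k,j}}.
\]
This matrix is used only in the analysis, so it may depend on $q$.

\underline{Domination:} fix a hyperedge $e$ and indices $k$ and $j$. By (L1), putting the coefficient $q_j/2^j\le1$ on each edge of $S_e\cap D_{\omega_e,k,j}$ gives a total of at most $q$. By \eqref{eq:top} and Lemma~\ref{lem:skeleton},
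\[
\frac{\omega_eq_j}{2^j}\sum_{a\in S_e\cap D_{\omega_e,k,j}}y_a(x)\le\omega_eT_{e,q}(x)\le h\,w_ef_{e,q}(x).
\]
Summing over $e$ and over the $b(J+1)$ pairs $(k,j)$ gives $x^TLx\le Q_H^q(x)$.

\underline{Resistances:} let $p_e<1$ and $\omega=\omega_e$. Then $\tau_e=1/k$ for some $k$ with $e\notin K_{\omega,k}$. By (L3), every $a\in S_e$ lies in some $D_{\omega,k,j}$, and (L2) gives
\begin{equation}\label{eq:edge}
y_a(x)\le\frac{\beta}{2^jk}\,x^TL_{D_{\omega,k,j}}x\le\theta_a\,x^TLx,
\qquad\text{where }\theta_a=\frac{\beta A}{\omega kq_j}.
\end{equation}
In particular, by Lemma~\ref{lem:skeleton}, $\nu_e$ vanishes on $\ker L$.

Let $\Gamma=\max_{a\in S_e}y_a(g_L)/\theta_a$, with $\Gamma=0$ if $S_e$ is empty. By \eqref{eq:variance} and \eqref{eq:edge}, this is a maximum of at most $nh$ squares of centered Gaussians of variance at most $1$. So $\Ex\,\Gamma=O(\log N)$. By (L1), among any $q$ edges of $S_e$, at most $q_j$ belong to $D_{\omega,k,j}$. Hence
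\[
T_{e,q}(g_L)\le\Gamma\sum_{j=0}^Jq_j\cdot\frac{\beta A}{\omega kq_j}=\Gamma\,\frac{(J+1)\beta A}{\omega}\,\tau_e.
\]
Using Lemma~\ref{lem:skeleton} and $w_e\le8\omega$, we conclude that
\[
\Ex\,\nu_e(g_L)^2\le32h^2(J+1)\beta A\cdot\Ex\,\Gamma\cdot\tau_e=\Ot(\tau_e).
\]
So the proposition applies for some $\rho=\Ot(\varepsilon^{-2})$ that does not depend on $q$.

\underline{Universality:} by \eqref{eq:clique}, the proposition also applies to $\nu_e=\sqrt{w_ef_{e,\rm cl}}$ if we use half of the matrix for $q=n$ and double $\rho$. A union bound over the $n+1$ energies, with a larger constant in place of $c'$, completes the proof.
\end{proof}

\subsection{Dynamic Hypersparsifiers}\label{sec:dynamic}

It remains to maintain the layerings. We start with a decremental structure for a single subgraph $D_j$, and then combine such structures in a binary counter.

\subsubsection{Decremental Low-Resistance Subgraphs}

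The next lemma is a routine consequence of Theorem~\ref{th:sw}; compare~\cite{BBP22}. We say that an edge is \emph{released} if it is left out of the maintained subgraph at the start, or if it later leaves this subgraph without having been deleted.

\begin{lemma}\label{lem:decremental}
For every constant $c'$, there are an integer $\beta=\polylog(N)$ and an algorithm that, given an integer $\Delta\ge1$ and a graph $G$ on $V$ with $\mu\le\poly(N)$ edges, maintains a shrinking subgraph $D\subseteq G$ under deletions of edges of $D$. Only the initialization is randomized. With probability at least $1-N^{-c'}$, the following holds for every deletion sequence.
\begin{enumerate}
\item After the initialization and after each deletion, $R_D(a)\le\beta/\Delta$ for all $a\in D$.
\item After $t\ge0$ deletions, at most $\beta(n\Delta+t)$ edges have been released.
\item The total time is $\Ot(\mu+1)$.
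\end{enumerate}
\end{lemma}

\begin{proof}
Apply the first part of Theorem~\ref{th:sw} to $G$, then to the edges between the parts, and so on, ignoring isolated vertices. After $\ell=O(\log N)$ rounds, the edges are partitioned into $\phi$-expanders, and each vertex belongs to at most $\ell$ of them. We condition on the success of all rounds. We run the pruning algorithm on each expander, and we let $D$ be the union of the unpruned graphs. A deletion is passed to the expander that contains the edge, and edges at pruned vertices are released.

We add two rules, which we apply exhaustively at the start and after each deletion. First, if a vertex has positive degree below $\Delta$ in the unpruned graph of an expander, we release its remaining edges there one by one, and pass them to the pruning algorithm as deletions. Second, if an expander with $\mu'$ initial edges receives more than $\phi\mu'/10$ deletions, we stop its pruning algorithm and release all of its remaining edges.

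When neither rule applies, every edge of $D$ lies in a $(\phi/6)$-expander whose non-isolated vertices have degree at least $\Delta$. By Fact~\ref{fact:cheeger}, its resistance is at most $144/(\phi^2\Delta)$.

The first rule creates fewer than $\Delta$ deletions for each vertex of each expander. So the expanders receive at most $t+\ell n\Delta$ deletions in total. An expander that has received $t'$ deletions has released at most $t'+8t'/\phi$ edges if it is still running, and at most $\mu'<10t'/\phi$ edges otherwise. Thus any integer $\beta\ge\max\{144/\phi^2,10\ell/\phi\}$ works. Each edge is deleted or released at most once, which gives the time bound.
\end{proof}

\subsubsection{Fully Dynamic Layerings}

Algorithm~\ref{alg:layering} maintains a $k$-layering of a graph $G$. Every edge is in exactly one of a queue, a buffer $P$, and buckets $E_0,\dots,E_J$. The queue is empty between updates. Bucket $E_j$ is the disjoint union of a set $B_j$ of \emph{blocked} edges and the subgraph $D_j$ of an instance of Lemma~\ref{lem:decremental}. The core is
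\[
K=\{e: e\text{ owns an edge of }P\cup B_0\cup\dots\cup B_J\}.
\]
Initially all sets are empty and the counter $t$ is zero. We set
\[
s=2\beta(J+1)nk.
\]

\begin{algorithm}[ht]
\Proc{\textsc{Insert}$(a)$}{
  add $a$ to the queue and call \textsc{Drain}\;
}
\Proc{\textsc{Delete}$(a)$}{
  remove $a$ from the buffer or from its bucket\;
  \If{$a$ was in $D_j$}{
    pass the deletion to the instance that maintains $D_j$\;
    move the released edges from $E_j$ to the queue and call \textsc{Drain}\;
  }
}
\Proc{\textsc{Drain}}{
  \While{the queue is not empty}{
    move one edge from the queue to $P$ and set $t\gets t+1$\;
    \If{$s$ divides $t$}{
      $j\gets\max\{0\le i\le J: 2^is\text{ divides }t\}$\;
      move all edges of $P,E_0,\dots,E_{j-1}$ to $E_j$\;
      discard the instances of buckets $0,\dots,j$\;
      $B_j\gets$ the edges of $E_j$ whose owner has more than $2^j$ edges in $E_j$\;
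      start an instance of Lemma~\ref{lem:decremental} on $E_j\setminus B_j$ with $\Delta=2^jk$, obtaining $D_j$\;
      move the released edges from $E_j$ to the queue\;
    }
  }
}
\caption{\textsc{Dynamic-Layering}$(k)$}\label{alg:layering}
\end{algorithm}

\begin{lemma}\label{lem:dynamic}
Let $c'$ be a constant. Let $G$ be an initially empty graph on $V$, with an owner for every edge, that undergoes $\poly(N)$ edge insertions and deletions and never has more than $2^J$ edges. With probability at least $1-N^{-c'}$ against an adaptive adversary, Algorithm~\ref{alg:layering} maintains a $k$-layering of $G$ and reports all changes to $K$ in $\Ot(1)$ amortized time per update.
\end{lemma}

\begin{proof}
We call each increment of $t$ an \emph{arrival}, and each execution of the conditional block of \textsc{Drain} a \emph{rebuild} of bucket $j$. We first assume that all instances of Lemma~\ref{lem:decremental} succeed.

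\underline{Number of arrivals:} consider any moment, possibly in the middle of \textsc{Drain}, at which $U$ updates have been issued. Bucket $j$ has been rebuilt at most $t/(2^js)$ times. Every arrival is due to an insertion or to a release, and every deletion is passed to at most one instance. By Lemma~\ref{lem:decremental},
\[
t\le\beta U+\sum_{j=0}^J\frac{t}{2^js}\cdot\beta n2^jk=\beta U+\frac t2.
\]
Hence $t\le2\beta U$. In particular, \textsc{Drain} terminates.

\underline{Size of the buckets:} we claim that $|E_j|\le2^js$ when bucket $j$ is rebuilt. For $j=J$, this follows from the bound on the number of edges. For $j<J$, the counter is an odd multiple of $2^js$. So $t-2^js$ is either zero or a time at which a higher bucket was rebuilt. That left $P,E_0,\dots,E_j$ empty, and since then their union has gained edges only through the $2^js$ arrivals.

\underline{Layering:} property (L1) holds after a rebuild by the choice of $B_j$, and it persists because $D_j$ only shrinks. Property (L2) is the first item of Lemma~\ref{lem:decremental}. Property (L3) holds because the queue is empty after each update. For (L4), every owner of an edge of $B_j$ had more than $2^j$ of the at most $2^js$ edges of $E_j$ at the last rebuild. So there are at most $s$ such owners. Since $|P|\le s$, we get $|K|\le(J+2)s$.

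\underline{Update time:} a rebuild of bucket $j$, together with all later work of its instance, takes $\Ot(2^js)$ time. The total is therefore $\Ot(U+(J+1)t)=\Ot(U)$. To maintain $K$, we count the edges of each owner in $P\cup\bigcup_jB_j$, which costs $\Ot(1)$ whenever an edge is moved or deleted.

\underline{Probability:} each instance is initialized with fresh randomness, and its success covers all deletion sequences. Up to the first failure, at most $2\beta U+1=\poly(N)$ instances are started. The claim follows from a union bound, with a sufficiently large constant in Lemma~\ref{lem:decremental}.
\end{proof}

\subsubsection{The Fully Dynamic Algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We run Algorithm~\ref{alg:layering} on $G_\omega$ for every $k\in\{2,4,\dots,2^b\}$, creating these $b$ structures when the nominal weight $\omega$ is first used. An incidence update of $e$ causes at most $3h$ edge updates in each structure for $\omega_e$, and none in the others. Whenever a hyperedge is created or enters or leaves a core, we recompute its score \eqref{eq:score}. By Lemma~\ref{lem:dynamic}, this takes $\Ot(1)$ amortized time.

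\underline{Weight changes:} when $e$ is created, we choose $\omega_e$ with $2\omega_e\le w_e<4\omega_e$. When $w_e$ leaves $[\omega_e,8\omega_e]$, we choose $\omega_e$ again in the same way and move $S_e$ to its new graph. This costs $\Ot(1+z)$, where $z$ is the current size of $e$. Consider the period since $\omega_e$ was last chosen. If vertices joined $e$ at least $z/2$ times in this period, we charge these updates. Otherwise $|e|\ge z/2$ throughout the period. The weight has changed by a factor of more than $2$, so the values $\min\{1,|\log(w'/w)|\}$ of its weight changes in this period sum to at least $1$, and we charge these changes.

\underline{Oblivious adversary:} when $e$ is created, we draw $u_e$ uniformly from $[0,1]$. At all times, $\tilde H$ contains $e$ if and only if $u_e\le p_e=\min\{1,\rho\tau_e\}$, and then with weight $w_e/p_e$. Rounding $\rho$ up to a power of two, we need only $b$ bits of $u_e$. Each change of a score or a weight changes at most one entry of $\tilde H$. The scores depend only on the updates and on the randomness of the layerings, so they are independent of the variables $u_e$. Hence Lemma~\ref{lem:static} applies after each update.

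\underline{Adaptive adversary:} we store the hyperedges in $b+1$ arrays, one for each possible score. To answer \textsc{Sample}$(\varepsilon)$, we sample each array with fresh randomness, skipping from one chosen entry to the next by a geometric random variable. This takes $\Ot(1)$ time per array and per chosen hyperedge. Conditioned on the past, the hypergraph and its layerings are fixed, so Lemma~\ref{lem:static} applies again.

A union bound over the $\poly(N)$ layerings and the at most $N$ operations completes the proof.
\end{proof}

\begin{remark}
The scores use randomness only for expander decomposition. With the deterministic decomposition of~\cite{CGL20}, which has $\phi=\mu^{-o(1)}$ and takes $\mu^{1+o(1)}$ time, they are maintained deterministically, with $N^{o(1)}$ in place of $\polylog(N)$ in the update time and in Lemma~\ref{lem:sum}.
\end{remark}

\section{Directed Hypergraphs and Weight Changes}

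A directed hyperedge $e$ has a tail $\mathsf t(e)\subseteq V$ and a head $\mathsf h(e)\subseteq V$, with $|\mathsf t(e)\cup\mathsf h(e)|\le r$. Its energy is $w_e\max_{u\in\mathsf t(e),v\in\mathsf h(e)}(x_u-x_v)_+^2$, or zero if either set is empty. An incidence update adds or removes one vertex of the tail or of the head. We obtain an upper bound from the reduction of Khanna, Putterman and Sudan~\cite{KPS24}.

\begin{corollary}\label{cor:directed}
Both items of Theorem~\ref{th:main} hold for the energy of directed hypergraphs of rank $r$, with $n^2$ in place of $n$ and with $\Ot(r)$ amortized time per incidence update.
\end{corollary}

\begin{proof}
Replace $e$ by the undirected hyperedge $\hat e=(\mathsf t(e)\times\mathsf h(e))\cup\{*\}$ on the vertex set $V^2\cup\{*\}$. Given $x$, put $\hat x_{(u,v)}=(x_u-x_v)_+$ and $\hat x_*=0$. The energy of $\hat e$ on $\hat x$ equals the energy of $e$ on $x$, so a hypersparsifier of the new hypergraph gives one of $H$. An incidence update of $e$ changes at most $r$ vertices of $\hat e$.
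\end{proof}

We now show that the factor $r$ is needed, both here and for weight changes. In the OMv problem, we are given a Boolean $d\times d$ matrix $M$ and then $d$ Boolean vectors $v$, and we must output each Boolean product $Mv$ before the next vector is revealed. The OMv conjecture~\cite{HKNS15} states that no algorithm with error probability at most $1/3$ does so in total time $d^{3-\Omega(1)}$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We may assume that $\delta\le1$ and that $c$ is an integer. We split $M$ into $O(d^2/(zm))$ blocks with $z$ rows and $m=z^{c+1}$ columns, padding with zeros, where $z$ is chosen below. For each block we run the algorithm on a hypergraph with one vertex per row, at most three further vertices, and one hyperedge $e_i$ per column. Let $Y_i$ be the set of rows of the block that have a one in column $i$. For each vector $v$, we need the union $Y$ of the sets $Y_i$ with $v_i=1$.

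\underline{Weight changes:} let $e_i=Y_i\cup\{*\}$. When $v$ arrives, we set the weight of $e_i$ to $4m$ if $v_i=1$, and to $1$ otherwise. The energy of the indicator vector of a row $u$ is its weighted degree. It is at least $4m$ if $u\in Y$, and at most $m$ otherwise. In the hypersparsifier, it is at least $2m$ or at most $3m/2$, respectively.

\underline{Directed hypergraphs:} the head of $e_i$ is $Y_i\cup\{*\}$, and its tail always contains a vertex $s_0$. When $v$ arrives, we make a further vertex $s_1$ belong to the tail of $e_i$ exactly if $v_i=1$. For a row $u$, let $x$ be $0$ on $s_0$ and $u$, and $1$ elsewhere. Then $e_i$ has positive energy on $x$ if and only if $v_i=1$ and $u\in Y_i$. So $u\in Y$ if and only if the hypersparsifier contains such a hyperedge.

\underline{Running time:} in both cases we make at most $m$ updates, and we then find $Y$ by scanning the hypersparsifier in $\Ot(z^c\cdot z)=\Ot(m)$ time. The updates do not depend on the outputs of the algorithm. We run $O(\log d)$ independent copies, skip any copy whose hypersparsifier exceeds the size bound, and take the majority for each row. All answers are then correct with probability at least $2/3$.

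Preprocessing one block takes $\Ot(z^a)$ time for some constant $a\ge c+2$. We choose $z=\lceil d^{1/(2a)}\rceil$, so that $m=O(\sqrt d)$ and all preprocessing takes $\Ot(d^{2.5})$ time. The $d$ vectors take
\[
\Ot\Bigl(d\cdot\frac{d^2}{zm}\cdot mz^{1-\delta}\Bigr)=\Ot\bigl(d^{3-\delta/(2a)}\bigr)
\]
time in total, which contradicts the OMv conjecture.
\end{proof}

Each weight change in this proof can be split into $O(\log m)$ changes by a factor of at most $2$. The lower bound therefore also holds for such changes.

\appendix

\section{Sampling Sums of Squared Seminorms}\label{app:sampling}

We prove Proposition~\ref{prop:sampling} by the symmetrization and chaining argument of~\cite{Rud99,JLS23,Lee23,JLLS23}. We write $\|X\|_\gamma=(\Ex|X|^\gamma)^{1/\gamma}$, and we let $\mathcal N(T,u)$ be the number of balls of radius $u$ needed to cover $T$ in a given seminorm $\|\cdot\|$. We use two standard facts; see~\cite{LT91,Ver18}.

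\begin{fact}[Dual Sudakov inequality]\label{fact:sudakov}
If $\|\cdot\|$ vanishes on $\ker L$ and $T\subseteq\{x:x^TLx\le1\}$, then $\log\mathcal N(T,u)=O\bigl((\Ex\|g_L\|)^2/u^2\bigr)$.
\end{fact}

\begin{fact}[Dudley's inequality]\label{fact:dudley}
Let $X_x=\sum_e\sigma_e\alpha_e(x)$ for independent uniform signs $\sigma_e$. Suppose that $0\in T$, $\alpha(0)=0$, and $\sum_e(\alpha_e(x)-\alpha_e(x'))^2\le\Lambda^2\|x-x'\|^2$ for all $x,x'\in T$. Then, for $\gamma\ge1$,
\[
\Bigl\|\sup_{x\in T}|X_x|\Bigr\|_\gamma=O(\Lambda)\Bigl(\int_0^\infty\sqrt{\log\mathcal N(T,u)}\,du+\sqrt\gamma\,\sup_{x\in T}\|x\|\Bigr).
\]
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
Terms with $p_e=1$ cause no error. All sums and maxima over $e$ below range over the remaining terms, and we assume that there is at least one. Let
\[
T=\{x:F(x)\le1\},\qquad
\|x\|=\max_e\frac{\nu_e(x)}{\sqrt{p_e}},\qquad
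Z=\sup_{x\in T}\Bigl|\sum_e\Bigl(\frac{\xi_e}{p_e}-1\Bigr)\nu_e(x)^2\Bigr|.
\]
By homogeneity, it suffices to bound $\Pr[Z>\varepsilon]$. Put $\eta=\varepsilon^2/(C\log^3N)$, so that $\Ex\,\nu_e(g_L)^2\le\eta p_e$.

\underline{Covering numbers:} let $x^TLx\le1$, and choose a linear functional $\ell$ with $|\ell|\le\nu_e$ and $\ell(x)=\nu_e(x)$. By \eqref{eq:variance}, $\nu_e(x)^2\le\Ex\,\ell(g_L)^2\le\eta p_e$. Thus $\|x\|\le\sqrt\eta$ on $T$. It also follows that $\nu_e(g_L)/\sqrt{p_e}$ is a $\sqrt\eta$-Lipschitz function of a standard Gaussian vector, and its mean is at most $\sqrt\eta$. Gaussian concentration and a union bound give $\Ex\|g_L\|=O(\sqrt{\eta\log N})$.

By Fact~\ref{fact:sudakov}, $\log\mathcal N(T,u)=O(\eta\log N/u^2)$. By the volume bound in dimension at most $n$, we also have $\log\mathcal N(T,u)\le n\log(1+2\sqrt\eta/u)$. We use the second bound for $u\le\sqrt{\eta/n}$ and the first for $\sqrt{\eta/n}<u\le\sqrt\eta$. For larger $u$, one ball suffices. Hence
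\[
\int_0^\infty\sqrt{\log\mathcal N(T,u)}\,du=O\bigl(\sqrt\eta\,\log^{3/2}N\bigr)=O\bigl(\varepsilon/\sqrt C\bigr).
\]

\underline{Chaining:} let $\gamma=c'\log N$ and $\alpha_e(x)=\xi_e\nu_e(x)^2/p_e$. By symmetrization,
\[
\|Z\|_\gamma\le2\Bigl\|\sup_{x\in T}\Bigl|\sum_e\sigma_e\alpha_e(x)\Bigr|\Bigr\|_\gamma.
\]
For fixed $\xi$ and $x,x'\in T$, the inequality $|\nu_e(x)-\nu_e(x')|\le\sqrt{p_e}\,\|x-x'\|$ gives
\[
\sum_e\bigl(\alpha_e(x)-\alpha_e(x')\bigr)^2
\le\|x-x'\|^2\sum_e\frac{\xi_e}{p_e}\bigl(\nu_e(x)+\nu_e(x')\bigr)^2
\le4(1+Z)\,\|x-x'\|^2.
\]
We apply Fact~\ref{fact:dudley} with $\Lambda=2\sqrt{1+Z}$ and then take the $\gamma$th moment over $\xi$. If $C$ is large enough in terms of $c'$, we obtain
\[
\|Z\|_\gamma\le\frac\varepsilon4\bigl\|\sqrt{1+Z}\bigr\|_\gamma\le\frac\varepsilon4\sqrt{1+\|Z\|_\gamma}.
\]
Since $Z$ is bounded, this implies $\|Z\|_\gamma\le\varepsilon/2$. By Markov's inequality, $\Pr[Z>\varepsilon]\le2^{-\gamma}=N^{-c'}$.
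\end{proof}

\end{document}
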